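# Weighted Sums of Multiple Signals: Sharp Lengths for Preserving Collective Persistency of Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several experiments can be combined by placing their Hankel matrices side by side or by adding them with weights. The first matrix grows with the number of experiments, and the second may lose rank. In this paper, we ask how many weighted sums are needed so that no rank is lost. For any number of $m$-channel signals of common length $T$ and Hankel depth $L\le T$, almost every choice of $m$ weighted sums preserves the column space if $T\ge (m+2)(L-1)$. Neither the number of sums nor the length can be reduced, even for collectively persistently exciting signals. For shorter signals, we determine the worst-case number of sums exactly when $m=1$, and to within one when $T\ge 3L-4$. For noise-free trajectories of a controllable system with $m$ inputs, $n$ states and controllability index $\nu$, the sharp length for $m$ sums is $(m+2)(L-1)+n+\nu$. This gives a form of Willems' fundamental lemma whose size does not depend on the number of experiments. Suitable weights can be drawn at random in advance or selected online.

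## 1 Introduction

The persistently exciting (PE) condition of Willems et al. (2005) guarantees that one measured trajectory of a controllable linear system spans all its trajectories of a given length. Later work lowered the order of excitation required for particular systems (Yu et al., 2021), showed that the classical order is necessary if one input must serve all controllable systems (Shakouri et al., 2025), and found the shortest online experiments (Camlibel et al., 2025).

In many applications, the data come from a large number of short runs. Van Waarde et al. (2020) extended the fundamental lemma to this setting by means of a mosaic Hankel matrix, which has one block for each run. Its width can be reduced by a singular value decomposition (Zhang et al., 2022), but that reduction depends on the data and discards the Hankel structure.

Cao and Wang (2025) proposed adding the Hankel matrices with weights. They introduced mosaic, cumulative and hybrid collectively persistently exciting conditions (MCPE, CCPE and HCPE). Their Theorem 1 states that CCPE implies HCPE and that HCPE implies MCPE. For the reverse implications, which are the ones that save computation, it assumes that two subspaces built from the weighted data intersect trivially. This assumption is equivalent to the desired rank condition. It therefore does not tell us when suitable weights exist, or what to do when they do not.

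The closest algebraic results concern generic quotients of level algebras (Iarrobino, 2004; Zanello, 2005). Applied to scalar signals, they bound the rank attained by generic sums from below in terms of the mosaic ranks at two complementary depths. In general these bounds allow a loss of rank. We are not aware of an earlier length threshold that excludes such a loss.

The contributions of this paper are as follows.

- We replace the subspace assumption by a condition on the common signal length alone. Almost every choice of $m$ sums retains the mosaic column space when $T\ge(m+2)(L-1)$, and both numbers are optimal. For scalar signals with $T\ge 3L-3$, the three conditions are thus equivalent for almost all weights. We also bound the number of sums needed at every shorter length.
- For each controllable system, we find the exact length from which $m$ sums of trajectories always suffice. We extend the fundamental lemma accordingly and give offline and online designs for the weights.

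Section 2 recalls the three conditions. Section 3 states the main results, Section 4 treats the design of weights, and Section 5 gives examples. Section 6 concludes the paper. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The column space of a matrix $M$ is $\operatorname{im}M$, and $e_j$ is the $j$-th unit vector. The scalar signal $\delta_\tau$ equals one at time $\tau$ and zero elsewhere. "Almost every" means outside the zero set of a nonzero polynomial. For $z:\{0,\dots,T-1\}\to\mathbb R^m$ and $1\le L\le T$, let

$$
H_L(z)=\begin{bmatrix} z(0)&\cdots&z(T-L)\\ \vdots&&\vdots\\ z(L-1)&\cdots&z(T-1)\end{bmatrix}.
$$

### 2.2 Collective Persistency of Excitation

Consider a family $\{z_i\}_{i=1}^p$ of such signals and nonzero weights $\alpha_i$. Throughout, the weights are treated as design parameters.

**Definition 1** (van Waarde et al., 2020; Cao and Wang, 2025). The family is MCPE of order $L$ if

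$$
H_L^{mos}=\begin{bmatrix}H_L(z_1)&\cdots&H_L(z_p)\end{bmatrix}
$$

has rank $mL$. It is CCPE of order $L$ with weights $\alpha_i$ if $\sum_i\alpha_iH_L(z_i)$ has rank $mL$. It is HCPE of order $L$ if this rank is reached by adding the first $\bar p$ weighted blocks and placing the others beside the sum.

We omit the weights from $H_L^{mos}$ because they do not affect its column space.

Now consider the system

$$
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}
$$

For a trajectory $(u,x)$ of length $T$, put

$$
M(u,x)=\begin{bmatrix}x(0)\ \cdots\ x(T-L)\\ H_L(u)\end{bmatrix}.
$$

Let $M^{mos}$ place these matrices side by side for $p$ trajectories. If $(A,B)$ is controllable and the inputs are MCPE of order $L+n$, then (van Waarde et al., 2020)

$$
\operatorname{rank}M^{mos}=n+mL. \tag{2}
$$

Cao and Wang obtain the same rank for one weighted sum under the stronger CCPE condition of order $L+n$. However, no choice of weights need turn MCPE into CCPE.

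**Example 1.** Let $m=1$, $L=3$, $T=5$, $z_1=\delta_1$ and $z_2=\delta_3$. The family is MCPE of order $3$, and the length would allow a single PE signal. Nevertheless,

$$
\alpha_1H_3(z_1)+\alpha_2H_3(z_2)=\begin{bmatrix}0&\alpha_1&0\\ \alpha_1&0&\alpha_2\\ 0&\alpha_2&0\end{bmatrix}
$$

is singular for all weights.

Two questions follow. How many sums are needed in general, and how does this number depend on the length?

## 3 Weighted Sums and Their Properties

### 3.1 Lossless Weights

For $W=(\alpha_{li})\in\mathbb R^{k\times p}$, form the sums $y_l=\sum_i\alpha_{li}z_i$ and the matrix

$$
H_L^W=\begin{bmatrix}H_L(y_1)&\cdots&H_L(y_k)\end{bmatrix}.
$$

The three matrices in Definition 1 are all of this form, and $\operatorname{im}H_L^W\subseteq\operatorname{im}H_L^{mos}$ for every $W$.

**Definition 2.** The matrix $W$ is *lossless* for the family if $\operatorname{im}H_L^W=\operatorname{im}H_L^{mos}$. Given $m$, $L$ and $T$, let $K$ be the least $k$ such that every finite family has a lossless $W$ with $k$ rows. Let $K^\circ$ be the corresponding number for families that are MCPE of order $L$.

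Clearly $K^\circ\le K\le mL$.

**Lemma 1.** *If a real family has a lossless $W\in\mathbb C^{k\times p}$, with column spaces taken over $\mathbb C$, then almost every $W\in\mathbb R^{k\times p}$ is lossless. The exceptions are zeros of a nonzero real polynomial of degree at most $\operatorname{rank}H_L^{mos}$.*

**Proof.** Take a minor of $H_L^W$ of order $\operatorname{rank}H_L^{mos}$ that is nonzero at the given $W$. It is a real polynomial in $W$, and $W$ is lossless wherever it does not vanish. $\blacksquare$

### 3.2 Sharp Transformation Relations

**Theorem 1.** *Let $m\ge1$, $T\ge L\ge1$ and $b=\lfloor (T-L+3)/2\rfloor$.*

*1). If $T\ge(m+2)(L-1)$, then $K^\circ=K=m$. Otherwise, $K\ge K^\circ\ge m+1$.*

*2). For every $T$,*

$$
m\left\lceil \frac Lb\right\rceil\le K^\circ\le K\le m+\left\lfloor\frac{m(L-1)}{b}\right\rfloor .
$$

*In particular, $K^\circ=K=m\lceil L/b\rceil$ if $m=1$ or if $b$ divides $L-1$.*

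*3). If $L\ge2$ and $T\ge3L-4$, then*

$$
\kappa\le K^\circ\le K\le\kappa+1,\qquad \kappa=\left\lfloor\frac{m(T-L+2)}{T-2L+3}\right\rfloor .
$$

*For every family and every $k\ge K$, almost every $W\in\mathbb R^{k\times p}$ is lossless.*

**Proof.** See Appendices A–C. $\blacksquare$

The upper bounds do not depend on $p$, and they also apply to rank-deficient data. The case of a single sum settles when the implications of Cao and Wang can always be reversed.

**Corollary 1.** *Let $T\ge L$. If $m=1$ and $T\ge3L-3$, then every family that is MCPE of order $L$ is CCPE and HCPE of order $L$ for almost all weights. If $m\ge2$ or $T<3L-3$, then some family that is MCPE of order $L$ is CCPE of order $L$ for no weights.*

**Proof.** Apply Theorem 1. CCPE implies HCPE because the cumulative matrix is the sum of the blocks of the hybrid matrix. $\blacksquare$

**Remark 1.** Signals of unequal lengths $T_i\ge T$ can be replaced by all their segments of length $T$. This leaves $\operatorname{im}H_L^{mos}$ unchanged, so the upper bounds apply to sums of these segments.

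**Remark 2.** A controllable pair remains controllable when its inputs are replaced by as many generic combinations as the cyclic index of $A$ (Wonham, 1985). Theorem 1 is similar in spirit, but it concerns finite records, for which the length matters.

### 3.3 Extension of the Fundamental Lemma

Weighted sums of trajectories of (1) are again trajectories. Let $M^W$ place the matrices $M(u,x)$ of the $k$ sums side by side. For a family of trajectories, we call $W$ lossless if $\operatorname{im}M^W=\operatorname{im}M^{mos}$.

**Theorem 2.** *Consider finite families of trajectories of (1) of length $T\ge L$, and let $b$ be as in Theorem 1.*

*1). Let $(A,B)$ be controllable with controllability index $\nu$. If*

$$
T\ge(m+2)(L-1)+n+\nu, \tag{3}
$$

*then, for every family, almost every $W$ with $m$ rows is lossless. If (3) fails, some family satisfying (2) has no lossless $W$ with $m$ rows. For every $T$, some family satisfying (2) needs at least $m$ rows.*

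*2). Let $(A,B)$ be controllable. For every $T$ and every family, almost every $W$ with $m+\lfloor (m(L-1)+n)/b\rfloor$ rows is lossless. For $m=1$, no smaller number works for all families.*

*3). Let $(A,B)$ be arbitrary, and put $\gamma=n-\min_{\mu\in\mathbb C}\operatorname{rank}[\mu I-A\ \ B]$. If $T\ge(m+\gamma+2)(L-1)+2n$, then, for every family, almost every $W$ with $m+\gamma$ rows is lossless. For $L\ge2$, no smaller number works for all families, whatever $T$ is.*

**Proof.** See Appendix D. $\blacksquare$

Note that (3) is sharp for each individual controllable system.

**Corollary 2.** *Let $(A,B)$ be controllable and let (3) hold. Suppose that the data satisfy (2), for instance because the inputs are MCPE of order $L+n$. Then, for almost every $W\in\mathbb R^{m\times p}$, the input-state trajectories of length $L$ are exactly the vectors in*

$$
\operatorname{im}\begin{bmatrix}H_L^W(\{x_i\}_{i=1}^p)\\ H_L^W(\{u_i\}_{i=1}^p)\end{bmatrix}.
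$$

**Proof.** By Theorem 2, $M^W$ has full row rank. The linear map that sends an initial state and $L$ inputs to the resulting trajectory takes the columns of $M^W$ to those of the displayed matrix. $\blacksquare$

**Remark 3.** For $m=1$ and $T\ge3L+2n-3$, Corollary 2 gives the cumulative representation of Cao and Wang from the MCPE condition alone. If also $T<3(L+n)-3$, Corollary 1 provides inputs that are MCPE of order $L+n$ but CCPE of that order for no weights. The cumulative representation still holds for these inputs, for almost all weights.

## 4 Design of the Weights

Fix $k\ge K$. For example, take $k=m$ when $T\ge(m+2)(L-1)$.

**Offline design.** Draw the entries of $W$ uniformly from a finite set $\Sigma\subset\mathbb R$, independently of each other and of the data.

**Online design.** Start with $y_1=\dots=y_k=0$. When a signal $z$ arrives, replace each $y_l$ by $y_l+\alpha_lz$. Choose $\alpha\in\{1,\dots,mL+1\}^k$ so that the new sums have the same mosaic rank as $(y_1,\dots,y_k,z)$.

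Both designs store only $k$ signals between experiments.

**Theorem 3.** *Let $k\ge K$.*

*1). The offline design is lossless with probability at least $1-mL/|\Sigma|$.*

*2). The choice required by the online design always exists, and the accumulated weights are lossless after every step.*

**Proof.** 1). A nonzero polynomial of degree at most $mL$ vanishes with probability at most $mL/|\Sigma|$ (Schwartz, 1980). Apply this to the polynomial of Lemma 1.

2). Almost every $k\times(k+1)$ matrix is lossless for $(y_1,\dots,y_k,z)$. Choose one whose first $k$ columns are independent. Invertible row operations preserve losslessness, so some matrix $[I_k\ \ \alpha]$ is lossless. The corresponding minor is a nonzero polynomial in $\alpha$ of degree at most $mL$. It cannot vanish on a grid with $mL+1$ values in each coordinate. Induction on the number of signals completes the proof. $\blacksquare$

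The same designs apply to Theorem 2, with $n+mL$ in place of $mL$.

## 5 Illustrative Examples

### 5.1 One Sample Below the Threshold

Let $D=L-1\ge1$ and $T=(m+2)D-1$. Consider

$$
z_j=e_j\delta_{D-1}\quad(1\le j\le m),\qquad z_{m+1}=\sum_{j=1}^m e_j\delta_{(j+1)D-1}.
$$

Number the columns from zero. The first $m$ signals supply all unit vectors of the first $D$ block rows. Column $jD-1$ of $H_L(z_{m+1})$ has $e_j$ in its last block. Hence the family is MCPE of order $L$.

For any weighted sum, the first and last block rows vanish outside the columns $jD-1$, $1\le j\le m$. For $j\ge2$, their entries in such a column form a multiple of $(e_{j-1};e_j)$. These $2m$ rows of $H_L^W$ therefore have rank at most $k+m-1$, so $m+1$ sums are necessary.

### 5.2 A System with Four States and Two Inputs

Take a controllable system with $n=4$, $m=2$ and $\operatorname{rank}B=2$, as in the batch reactor example of Cao and Wang. Then $\nu\le3$.

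For identification and state feedback design one uses $L=1$. By Theorem 2, two sums can replace any number of experiments of length $T\ge7$.

Their predictive control example has $L=9$, $T=30$ and $p=10$, so $b=12$. Theorem 2 shows that three sums always suffice, which reduces the number of columns from $220$ to $66$. Since (3) fails, two sums do not suffice for all families of this length.

## 6 Conclusion

We have found the exact length from which $m$ weighted sums can replace any mosaic Hankel matrix, both for free signals and for the trajectories of each controllable system. Below this length, the worst-case number of sums is known exactly for one channel. For several channels, the bounds of Theorem 1 do not always coincide, and closing the gap remains open. Our results concern exact ranks. The conditioning of the summed matrices under noise is another open question.

## Appendix

### A. A General Statement and Algebraic Tools

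To prove Theorems 1 and 2 together, we allow each channel its own depth. Fix $c\ge1$ and $D_1\ge\dots\ge D_m\ge0$, and put

$$
D=D_1,\qquad \Delta=\sum_jD_j,\qquad b=\lfloor c/2\rfloor+1 .
$$

A signal $z$ now has scalar channels $z^j$ of lengths $c+D_j$. The matrix $H(z)$ stacks the matrices $H_{D_j+1}(z^j)$, each of which has $c$ columns. Rows within a channel, and columns, are numbered from zero.

Define $K$ as before, and define $K^\circ$ using families whose mosaic matrix has full row rank. Lemma 1 remains valid with the same proof.

**Proposition 1.**

*1). If $c\ge\Delta+D$, then $K^\circ=K=m$. Otherwise, $K^\circ\ge m+1$.*

*2). $m+\sum_j\lfloor D_j/b\rfloor\le K^\circ\le K\le m+\lfloor\Delta/b\rfloor$.*

*3). If all $D_j$ equal $D\ge1$ and $c\ge2D-1$, then $\kappa\le K^\circ\le K\le\kappa+1$, where $\kappa=m+\lfloor mD/(c+1-D)\rfloor$.*

Theorem 1 follows from Lemma 1 and the case $D_j=L-1$, $c=T-L+1$. We prove the upper bounds in Appendix B and the lower bounds in Appendix C.

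We use the language of inverse systems (Iarrobino and Kanev, 1999). Let $S_v$ be the space of complex forms of degree $v$ in two variables $s,\sigma$, with $S_v=0$ for $v<0$. Zeros of forms are points of the projective line $\mathbb P^1$. Put $F_v=\bigoplus_jS_{D_j+v}$, and identify a signal $z$ with the linear functional on $F_{c-1}$ given by

$$
z\big(s^t\sigma^{D_j+c-1-t}e_j\big)=z^j(t).
$$

For $q\in F_0$, define $q\circ z\in S_{c-1}^*$ by $(q\circ z)(g)=z(gq)$. In monomial bases, this is the row vector $q^\top H(z)$. Thus the left kernel of a mosaic matrix consists of those $q$ that annihilate every signal of the family.

For $\varphi\in S_{c-1}^*$ and $g\in S_v$, define $g\circ\varphi\in S_{c-1-v}^*$ by $(g\circ\varphi)(h)=\varphi(gh)$. The forms $g$ with $g\circ\varphi=0$ span an ideal $\operatorname{Ann}\varphi$.

**Lemma 2** (Sylvester; see Iarrobino and Kanev, 1999, Section 1.3). *If $\varphi\in S_{c-1}^*$ is nonzero, then $\operatorname{Ann}\varphi$ is generated by two coprime forms of degrees $1\le d\le d'$ with $d+d'=c+1$.*

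In particular, $d'\ge b$, and every form in $\operatorname{Ann}\varphi$ of degree less than $d'$ is a multiple of the generator of degree $d$.

A *syzygy* of degree $v$ of $q_1,\dots,q_N\in F_0$ is a vector $g\in S_v^N$ with $\sum_ig_iq_i=0$. For every signal $z$, it satisfies

$$
\sum_ig_i\circ(q_i\circ z)=0. \tag{4}
$$

The next lemma collects standard properties of minimal bases (Forney, 1975). A dot denotes the bilinear scalar product.

**Lemma 3.** *Let $q_1,\dots,q_N\in F_0$ have rank $r$ over $\mathbb C(s,\sigma)$. Their syzygy module has a basis $g^1,\dots,g^{N-r}$, of degrees $\beta_l\ge0$, such that:*

*i). the vectors $g^l(\rho)$ are linearly independent at every $\rho\in\mathbb P^1$;*

*ii). $\sum_l\beta_l\le\Delta$;*

*iii). for $v\ge D-1$, the map $S_v^N\to\bigoplus_lS_{v+\beta_l}$, $u\mapsto(u\cdot g^l)_l$, is onto.*

**Proof.** Let $\mathcal K$ and $\mathcal E$ be the kernel and image of the sheaf map $\mathcal O^N\to\bigoplus_j\mathcal O(D_j)$ on $\mathbb P^1$ defined by the $q_i$. Both are torsion-free, hence locally free, and so they split into line bundles (Grothendieck, 1957):

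$$
\mathcal K=\bigoplus_{l=1}^{N-r}\mathcal O(-\beta_l),\qquad \mathcal E=\bigoplus_{i=1}^r\mathcal O(\varepsilon_i).
$$

The syzygies of degree $v$ are the sections of $\mathcal K(v)$, which gives the basis. Since $\mathcal E$ is locally free, $\mathcal K$ is a subbundle. This proves i).

The inclusion $\mathcal E\subseteq\bigoplus_j\mathcal O(D_j)$ gives $\varepsilon_i\le D$, and its $r$-th exterior power gives $\sum_i\varepsilon_i\le\Delta$. As $\sum_l\beta_l=\sum_i\varepsilon_i$, we obtain ii).

Finally, the dual sequence

$$
0\to\bigoplus_i\mathcal O(v-\varepsilon_i)\to\mathcal O(v)^N\to\bigoplus_l\mathcal O(v+\beta_l)\to0
$$

is exact. Its first term has vanishing $H^1$ when $v\ge D-1$, which proves iii). $\blacksquare$

### B. Upper Bounds in Proposition 1

**Step 1: a family of annihilators.** Put $a=K$ and take a family that needs $a$ sums. By Lemma 1, complex weights cannot do better. Let $z_1,\dots,z_a$ now denote $a$ lossless sums, and let $V$ be their complex span. Then $\dim V=a$, and every hyperplane of $V$ has a strictly larger annihilator in $F_0$ than $V$ has.

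Apply this to the hyperplane $\{\sum_i\alpha_iz_i:\lambda\cdot\alpha=0\}$. For every nonzero $\lambda\in\mathbb C^a$, we obtain $q\in F_0$ and $\varphi\ne0$ with

$$
q\circ z_i=\lambda_i\varphi,\qquad i=1,\dots,a. \tag{5}
$$

This system is linear in $(q,\varphi)$. For generic $\lambda$, its solution space is obtained by specializing a basis of solutions over $\mathbb C(\lambda)$. Hence one of these basis solutions has $\varphi\ne0$. After clearing denominators, (5) has a solution $(q(\lambda),\varphi(\lambda))$ that is polynomial in $\lambda$, with $\varphi\not\equiv0$.

Let $d$ be the largest value of the smaller degree in Lemma 2 among the nonzero $\varphi(\lambda)$, and put $d'=c+1-d$. This value is attained exactly when $g\mapsto g\circ\varphi(\lambda)$ is injective on $S_{d-1}$. These $\lambda$ form a nonempty Zariski open set $\Omega$.

If $d<d'$ and $\lambda\in\Omega$, let $f_\lambda$ be the generator of degree $d$, which is unique up to a scalar. For $\rho\in\mathbb P^1$, put

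$$
\Omega_\rho=\{\lambda\in\Omega:f_\lambda(\rho)=0\}.
$$

This set is closed in $\Omega$, because it is where $g\mapsto(g\circ\varphi(\lambda),g(\rho))$ fails to be injective on $S_d$. We say that there is a *fixed zero* if $d<d'$ and $\Omega_\rho=\Omega$ for some $\rho$.

For points $\lambda^i\in\Omega$, equations (4) and (5) show that every syzygy $g$ of the vectors $q(\lambda^i)$ satisfies

$$
\sum_i\lambda^i\otimes\big(g_i\circ\varphi(\lambda^i)\big)=0. \tag{6}
$$

**Step 2: the case of a fixed zero $\rho$.** Choose a basis $\lambda^1,\dots,\lambda^a$ of $\mathbb C^a$ in $\Omega$, and apply Lemma 3 to the $q(\lambda^i)$. By (6), each basis syzygy has $g_i\in\operatorname{Ann}\varphi(\lambda^i)$ for all $i$.

If such a syzygy had degree less than $d'$, each $g_i$ would be a multiple of $f_{\lambda^i}$. Then $g(\rho)=0$, contrary to Lemma 3 i). There are at least $a-m$ basis syzygies, so Lemma 3 ii) gives

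$$
(a-m)d'\le\Delta. \tag{7}
$$

**Step 3: the case of no fixed zero.** We prove the stronger inequality

$$
(a-1)d'\le\Delta+(m-1)d. \tag{8}
$$

Let $R$ be the kernel of the linear map

$$
S_{d'-1}^a\to F_{d-1}^*,\qquad h\mapsto\Big(w\mapsto\sum_iz_i(h_iw)\Big).
$$

Taking $w=u\,q(\lambda)$ with $u\in S_{d-1}$ and using (5), we get $\lambda\cdot h\in\operatorname{Ann}\varphi(\lambda)$ for all $h\in R$ and $\lambda\in\Omega$. We claim that $\dim R\le d'-d$.

If $d=d'$, then $\lambda\cdot h=0$ for all $\lambda\in\Omega$, so $R=0$. Now let $d<d'$, so that

$$
\lambda\cdot h\in f_\lambda S_{d'-d-1}. \tag{9}
$$

Suppose that $h,h'\in R$ are independent over $\mathbb C(s,\sigma)$. Then $h(\rho)$ and $h'(\rho)$ are independent for all $\rho$ outside a finite set $E$. Since there is no fixed zero, the set $\Omega\setminus\bigcup_{\rho\in E}\Omega_\rho$ is open and nonempty. For each $\lambda$ in it, $f_\lambda$ has a zero $\rho\notin E$, and (9) gives

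$$
\lambda\cdot h(\rho)=\lambda\cdot h'(\rho)=0.
$$

The pairs $(\lambda,\rho)$ with $\rho\notin E$ that satisfy these equations form a variety of dimension $(a-2)+1<a$. Its projection cannot contain a nonempty open subset of $\mathbb C^a$, which is a contradiction.

Thus either $R=0$, or all elements of $R$ are $\mathbb C(s,\sigma)$-multiples of one nonzero $h^0\in R$. In the latter case, choose $\lambda\in\Omega$ with $\lambda\cdot h^0\ne0$. The map $h\mapsto\lambda\cdot h$ is then injective on $R$, and (9) proves the claim.

Counting dimensions gives

$$
ad'-(d'-d)\le\dim F_{d-1}=\Delta+md,
$$

which is (8).

Since $d\le d'$, inequality (8) implies (7). Hence (7) holds in both cases, and $d'\ge b$ yields the upper bound in part 2).

**Step 4: the upper bound in part 1).** If $D=0$, part 2) already gives $a\le m$. Let $D\ge1$ and $c\ge\Delta+D$, and suppose that $a\ge m+1$.

Let $r\le m$ be the rank over $\mathbb C(s,\sigma)$ of the set of all $q(\lambda)$, $\lambda\in\Omega$. Choose $\lambda^1,\dots,\lambda^{r+1}\in\Omega$ such that:

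- they are linearly independent;
- $\lambda^0=-(\lambda^1+\dots+\lambda^{r+1})$ lies in $\Omega$;
- $q(\lambda^1),\dots,q(\lambda^r)$ have rank $r$.

This is possible because each requirement defines a nonempty Zariski open set. Write $\varphi_i=\varphi(\lambda^i)$.

By Lemma 3, the $r+2$ vectors $q(\lambda^0),\dots,q(\lambda^{r+1})$ have two basis syzygies $g,h$, of degrees $\beta_1\le\beta_2$ with $\beta_1+\beta_2\le\Delta$. The only linear relation among the $\lambda^i$ is that their sum is zero. Therefore (6) shows that

$$
\omega=g_i\circ\varphi_i\qquad\text{and}\qquad\eta=h_i\circ\varphi_i
$$

do not depend on $i$.

Put $v=c-1-\beta_1-\beta_2\ge D-1$. Then $\omega\in S_{v+\beta_2}^*$ and $\eta\in S_{v+\beta_1}^*$. For all $u\in S_v^{r+2}$,

$$
\omega(u\cdot h)=\sum_i\varphi_i(u_ig_ih_i)=\eta(u\cdot g).
$$

By Lemma 3 iii), we can make $u\cdot h$ arbitrary while $u\cdot g=0$. Hence $\omega=0$, that is, $g_i\in\operatorname{Ann}\varphi_i$ for every $i$. Since $g\ne0$,

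$$
d\le\beta_1\le\Delta/2<(c+1)/2\le d'.
$$

Each $g_i$ is therefore a multiple of $f_{\lambda^i}$. By Lemma 3 i), there is no fixed zero, so (8) applies. As $a-1\ge m$, it gives

$$
m(d'-d)\le\Delta-d<mD.
$$

On the other hand,

$$
d'-d=c+1-2d\ge c+1-\Delta\ge D+1.
$$

This contradiction proves $a\le m$.

**Step 5: the upper bound in part 3).** We differentiate (5). This is the usual first-order argument for spaces of matrices of bounded rank (Eisenbud and Harris, 1988; compare Iarrobino, 2004, Theorem 2.2).

We may assume $a\ge2$. After a change of basis in $V$, the point $\lambda^*=(0,\dots,0,1)$ lies in $\Omega$. Put $\varphi=\varphi(\lambda^*)$ and $q_l=(\partial q/\partial\lambda_l)(\lambda^*)$ for $l<a$. For $i,l<a$, we obtain $q_l\circ z_i=\varphi$ if $i=l$, and $q_l\circ z_i=0$ otherwise. By (4), all entries of every syzygy of $q_1,\dots,q_{a-1}$ lie in $\operatorname{Ann}\varphi$.

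Suppose that a basis syzygy has degree $\beta\le c-D$. Lemma 3 iii) with $v=c-1-\beta$ then gives $S_{c-1}\subseteq\operatorname{Ann}\varphi$, contrary to $\varphi\ne0$. So all basis syzygies have degree at least $c+1-D$. Lemma 3 ii) yields

$$
(a-1-m)(c+1-D)\le mD,
$$

and hence $a\le\kappa+1$. $\blacksquare$

### C. Lower Bounds in Proposition 1

Both constructions below are compression spaces in the sense of Eisenbud and Harris (1988): many independent combinations of rows vanish outside one column.

**The lower bound in part 2).** Take the signals $e_j\delta_{ib+b-1}$ for $1\le j\le m$ and $0\le i\le\lfloor D_j/b\rfloor$. They are well defined because $b\le c$. The first $b$ columns of the Hankel matrix of such a signal contain the unit vectors of rows $ib,\dots,\min(ib+b-1,D_j)$ of channel $j$. So the mosaic matrix has full row rank.

For any weighted sum, row $ib$ of channel $j$ vanishes outside the columns congruent to $b-1$ modulo $b$. Since $c\le2b-1$, there is only one such column. Thus $m+\sum_j\lfloor D_j/b\rfloor$ rows of $H^W$ are supported in only $k$ columns. Full row rank forces $k\ge m+\sum_j\lfloor D_j/b\rfloor$. In particular, $K^\circ\ge m$.

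For the second construction, we set $\sigma=1$ when convenient, so that forms of degree $v$ become polynomials in $s$ of degree at most $v$. A polynomial matrix is a *minimal basis* if it has full row rank at every $s\in\mathbb C$ and its matrix of leading row coefficients has full row rank.

We use the following theorem of De Terán et al. (2016). Given lists of $\ell$ and $m-\ell$ nonnegative integers with equal sums, there are real polynomial matrices $P$ of size $\ell\times m$ and $N$ of size $m\times(m-\ell)$ such that $PN=0$ and $P$, $N^\top$ are minimal bases with these row degrees.

**Lemma 4.** *Let $\theta=c+1-D\ge D\ge1$. If $1\le\ell\le m$, $D_1=\dots=D_\ell=D$ and $\ell\theta\le\Delta$, then $K^\circ\ge m+\ell$.*

**Proof.** Assume first that $\Delta<\ell\theta+D$.

*Construction of the rows.* Since $\ell(\theta-D)\le\sum_{j>\ell}D_j$, there are integers $0\le\varepsilon_j\le D_j$, $j>\ell$, with sum $\ell(\theta-D)$. Take $P$ with all row degrees $\theta-D$ and $N$ with column degrees $\varepsilon_j$, as above. If $\ell=m$, then $\theta=D$, and we take $P=I$ with $N$ empty.

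The matrix $P$ has a polynomial right inverse $X$, and we may assume $\deg X\le D$. Indeed, the leading coefficient matrices satisfy $\ker P_{\rm lead}=\operatorname{im}N_{\rm lead}$. If a column of $X$ has degree greater than $D$, its leading coefficient lies in $\ker P_{\rm lead}$. Its degree can then be lowered by subtracting a polynomial combination of the columns of $N$.

The matrix $Y=[X\ \ N]$ satisfies $PY=[I_\ell\ \ 0]$ and is nonsingular over $\mathbb R(s)$. Its $j$-th column has degree at most $D_j$. Hence the rows $q_1,\dots,q_{m+\ell}$ of

$$
Q=\begin{bmatrix}Y\\ -s^D[I_\ell\ \ 0]\end{bmatrix}
$$

belong to $F_0$ and have rank $m$.

Every polynomial row vector in the left kernel of $Q$ has the form $(s^DgP,\ g)$. If it has degree at most $c-1$, the full row rank of $P_{\rm lead}$ forces $\deg g\le c-1-\theta=D-2$. So none of its entries contains the monomial $s^{D-1}$. Let $\varphi\in S_{c-1}^*$ extract the coefficient of this monomial. Then $\operatorname{Ann}\varphi=(s^D,\sigma^\theta)$.

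*Construction of the family.* Take a basis of the real signal space

$$
V=\{z:\ q_l\circ z\in\mathbb R\varphi\ \text{ for all } l\}.
$$

By the preceding paragraph, for each $i$ the rule $\sum_lg_lq_l\mapsto\varphi(g_i)$ is well defined on $\sum_lS_{c-1}q_l$. Extend it to a real signal $z_i$. Then $q_l\circ z_i$ equals $\varphi$ for $l=i$ and zero otherwise. In particular, $z_i\in V$, and the $q_l$ are linearly independent over $\mathbb R$.

Annihilating one element of $V$ imposes at most one linear condition on the real span of the $q_l$. Therefore fewer than $m+\ell$ sums cannot give full row rank.

*The family has full row rank.* Suppose that $q_0\ne0$ annihilates $V$. Apply Lemma 3 to $q_0,q_1,\dots,q_{m+\ell}$, which have $\ell+1$ basis syzygies. By (4) applied to $z_i$, each of them has $g_i\in(s^D,\sigma^\theta)$ for all $i\ge1$. These entries are not all zero, since $q_0\neq0$. So each basis syzygy has degree at least $D$.

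A basis syzygy of degree less than $\theta$ is a multiple of $(1,0,\dots,0)$ at the point $s=0$. By Lemma 3 i), there is at most one such syzygy. Lemma 3 ii) now gives $\Delta\ge\ell\theta+D$, contrary to our assumption.

*The general case.* Let $m_0$ be the least index with $D_1+\dots+D_{m_0}\ge\ell\theta$. Then $m_0\ge\ell$, and this sum is less than $\ell\theta+D$. Use the construction above on the first $m_0$ channels.

For each $j>m_0$, add the signals $e_j\delta_{D-1}$ and $e_j\delta_t$ for $c\le t<c+D_j$. They supply all unit vectors of channel $j$, so the enlarged family has full row rank. Row zero of channel $j$ is a multiple of $\varphi$ for every signal of the family. Together with the $m_0+\ell$ vectors $q_l$, this gives $m+\ell$ independent combinations of rows with values in $\mathbb R\varphi$. As before, at least $m+\ell$ sums are needed. $\blacksquare$

**The lower bound in part 1).** Let $c<\Delta+D$, so that $D\ge1$. If $c\le2D-1$, then $b\le D$, and part 2) gives $K^\circ\ge m+1$. Otherwise $D\le\theta\le\Delta$, and Lemma 4 applies with $\ell=1$.

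**The lower bound in part 3).** Put $\ell=\lfloor mD/\theta\rfloor\le m$. If $\ell\ge1$, apply Lemma 4. If $\ell=0$, use $K^\circ\ge m$.

This completes the proofs of Proposition 1 and Theorem 1. $\blacksquare$

### D. Proof of Theorem 2

1) and 2). Let $\nu=\nu_1\ge\dots\ge\nu_m\ge0$ be the controllability indices, whose sum is $n$. State feedback and invertible changes of the state and input coordinates turn (1) into $m$ shift registers of lengths $\nu_j$ (Brunovský, 1970).

Trajectories of length $T$ therefore correspond linearly and bijectively to arbitrary signals $z$ with channel lengths $T+\nu_j$. At time $t$, register $j$ has state $(z^j(t),\dots,z^j(t+\nu_j-1))$ and input $z^j(t+\nu_j)$.

Applying the same correspondence to windows of length $L$ gives a constant invertible matrix $\Gamma$ with

$$
M(u,x)=\Gamma H(z),\qquad D_j=L-1+\nu_j,\qquad c=T-L+1.
$$

Here $\Delta=m(L-1)+n$ and $D=L-1+\nu$. Thus $c\ge\Delta+D$ is exactly (3), and full row rank is exactly (2). Both statements follow from Proposition 1 and Lemma 1.

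3). The map induced by $A$ on the quotient of $\mathbb R^n$ by the reachable subspace has largest geometric multiplicity $\gamma$. By the rational canonical form, this quotient is generated under $A$ by $\gamma$ vectors. Hence $(A,[B\ \ B'])$ is controllable for some $B'\in\mathbb R^{n\times\gamma}$.

The data are trajectories of this larger system with the added inputs equal to zero. Its controllability index is at most $n$, so part 1) proves sufficiency.

For necessity, choose $\mu$ such that $E=\{(x,u):(\mu I-A)x=Bu\}$ has complex dimension $m+\gamma$. Each element of $E$ gives a trajectory $\mu^t(x,u)$, where $0^0=1$.

If $\mu$ is real, take the trajectories given by a real basis of $E$. Their mosaic rank is $m+\gamma$, while each weighted sum contributes rank at most one.

If $\mu$ is not real, take the real and imaginary parts of the trajectories given by a basis of $E$. Each weighted sum contributes rank at most two. Consider the space

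$$
E_L=\{(x,u,\mu u,\dots,\mu^{L-1}u):(x,u)\in E\}.
$$

For $L\ge2$, it meets its complex conjugate only in zero. Indeed, a common vector has $\mu u=\bar\mu u$, so $u=0$, and then $\mu x=Ax=\bar\mu x$, so $x=0$. The mosaic rank is therefore $2(m+\gamma)$.

In both cases, at least $m+\gamma$ sums are needed. $\blacksquare$
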